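# Informativity of Noisy and Partial Data-Knowledge Pairs for Large-Scale Lyapunov Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint informativity asks whether data and prior knowledge together determine the solution of a Lyapunov equation. It has been characterized for noise-free full-state data. We treat noisy and partial measurements, for which the question becomes how accurately the solution is determined. We consider controllability Gramians, measure errors in the Bures distance, and allow any prior class of Hurwitz matrices that is closed under orthogonal similarity and direct sums. First, we prove that, as the system order grows with the data fixed, the squared minimax error converges to the largest energy that a consistent system can place outside the subspace explored by the data. Second, in the worst case over all orders, we show that a fixed quadratic form in full-state data is an optimal estimator and that one open-loop input attains the worst Riccati cost. Finally, for bounded, strictly dissipative priors of this class given by linear matrix inequalities, and for noise strictly inside its bounds, one semidefinite program gives the minimax error and an optimal estimate at order $n$, both up to $O(\log n/n)$. Without a condition on the order, approximating this error within some constant factor is NP-hard.

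## I. INTRODUCTION

Data informativity [1] studies whether measurements settle a system-theoretic question for every system that could have produced them. It matters most when identification is out of reach. This is usual for large-scale systems, where a few noisy experiments touch a small part of the state space. Prior knowledge, such as dissipation of energy or reciprocity, must then supply what the data lack.

Prior knowledge has recently been built into informativity for stabilization [2], structural analysis [3], and set-membership identification [4]. Banno [5] introduced *joint informativity* for Lyapunov equations and showed that it depends only on the affine hull of the consistent systems. When the state matrix is known on a subspace, the condition becomes $\Pi P=P\Pi=0$, where $P$ is the solution and $\Pi$ projects onto the orthogonal complement of that subspace [5, Theorem 3]. Noisy and partial measurements are left open there.

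Such measurements rarely determine $P$ exactly, and the affine hull does not tell how large the remaining error is. Moreover, the consistent set is in general nonconvex, and $P$ is a nonlinear function on it. The usual remedy is to seek one solution of a Lyapunov *inequality* common to all consistent systems [6]–[8]. This gives valid bounds, but they need not be tight for the Gramians themselves. Closest to our approach, [9] characterizes consistency and one-step prediction under bounds on the state matrix and the noise energy. We know of no earlier characterization of the best achievable accuracy for the solution itself.

This paper gives one for Gramians of systems of large order, under orthogonally invariant priors that are closed under direct sums. First, we show that the squared minimax error in the Bures distance tends to the largest consistent value of $\operatorname{tr}(\Pi P)$. The key observation is that several consistent systems can be merged into one larger consistent system, which stores their disagreement in unexplored directions. Next, we derive two minimax theorems, for estimation and for control, with the worst case taken over all orders. Finally, for priors given by linear matrix inequalities (LMIs), we solve the problem at finite order by a semidefinite program (SDP), with an explicit gap. No common Lyapunov function is imposed.

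Several tools are borrowed. Gram-matrix programs that are exact in high dimension come from performance estimation [10], [11], and the construction in Lemma 4 follows [12]. Convex formulas for Chebyshev centers of intersections of balls appear in [13]. Rotating unexplored directions is a standard device for lower bounds [14]. Theorem 2(i) is modeled on the optimality of linear methods for linear recovery problems [15].

Section II states the problems, Section III solves them, and Section IV discusses what remains open.

**Notation**: *(i) Norms*: $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. For a matrix function $Z$, $\|Z\|_2^2:=\int_0^\infty\|Z(t)\|_{\rm F}^2dt$. The Moore–Penrose inverse of $V$ is $V^+$.

*(ii) Bures distance*: For $P_i=F_iF_i^\top$, with $F_1,F_2$ of equal size, let
$$d_{\rm B}(P_1,P_2)^2:=\|F_1\|_{\rm F}^2+\|F_2\|_{\rm F}^2-2\|F_1^\top F_2\|_*.\tag{1}$$
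Then $d_{\rm B}$ does not depend on the factors, is a metric, and equals the minimum of $\|P_1^{1/2}-P_2^{1/2}U\|_{\rm F}$ over orthogonal $U$ [16]. By (1), $d_{\rm B}(P_1,P_2)\le\|F_1-F_2\|_{\rm F}$, with equality if $F_1^\top F_2\succeq0$. Expanding the rows of $Z_1,Z_2$ in an orthonormal basis of their span gives
$$d_{\rm B}\Big(\int_0^\infty Z_1Z_1^\top dt,\int_0^\infty Z_2Z_2^\top dt\Big)\le\|Z_1-Z_2\|_2.\tag{2}$$

## II. PROBLEM FORMULATION

### A. Data and Prior Knowledge

Consider $\dot x=Ax$ with an unknown Hurwitz matrix $A\in\mathbb R^{n\times n}$, and the Lyapunov equation
$$AP+PA^\top=-BB^\top.\tag{3}$$
Here $B\in\mathbb R^{n\times q}$ is known and scaled so that $\|B\|_{\rm F}=1$. The solution is
$$\Phi(A)=\int_0^\infty Z_A(t)Z_A(t)^\top dt,\qquad Z_A(t):=e^{At}B.$$

The experiments are driven by the columns of a possibly unknown matrix $\Xi=[\xi_1\ \cdots\ \xi_s]$ with $\|\xi_i\|\le1$. The dataset $\mathcal D$ consists of vectors $y_1,\dots,y_m$ satisfying
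$$\|C_jz_j-y_j\|\le\varepsilon_j,\qquad z_j:=\sum_{i=1}^sf_{ji}(A)\xi_i.\tag{4}$$
The real entire functions $f_{ji}$, the matrices $C_j$, and the bounds $\varepsilon_j\ge0$ are known. Each measurement is either *full-state*, with $C_j=I_n$, or *partial*. The first $q$ columns of $\Xi$ equal $B$, and we list these equalities in (4) as exact full-state measurements.

This model covers the following information.

- The functions $e^{t\lambda}$ and $\lambda e^{t\lambda}$ give samples of a trajectory and of its derivative.
- The function $\int_0^te^{(t-\tau)\lambda}u(\tau)d\tau$ gives the response to a known input signal, or to one piece of an unknown piecewise constant disturbance.
- The functions $1$ and $\lambda$ give information on initial states, disturbance sizes, or individual entries of $A$.

**Assumption 1.** The prior knowledge $\boldsymbol\Sigma_{\rm pk}$ is a class of real Hurwitz matrices that contains $A$ and at least one matrix of each order. It is closed under orthogonal similarity and block-diagonal sums.

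Examples are symmetry with spectral bounds, a dissipation bound $A+A^\top\preceq-2\alpha I$, normality with a prescribed spectral region, and a transient bound $\|e^{At}\|\le Me^{-\alpha t}$. Convexity is not required.

The *explored subspace* is the span of the full-state measurements $y_j$ and the rows of the partial sensors $C_j$. It contains $\operatorname{Im}B$. Let $r$ be its dimension. After an orthogonal change of coordinates, it consists of the first $r$ coordinates. Put
$$E:=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad\Pi:=I-EE^\top.$$
By appending or deleting zeros in $B$, the full-state $y_j$, and the partial $C_j$, the same dataset makes sense at every order $n\ge r$.

A pair $(\tilde A,\tilde\Xi)$ is *consistent* if $\tilde A\in\boldsymbol\Sigma_{\rm pk}$, the columns of $\tilde\Xi$ have norm at most one, and (4) holds for it. Let $\boldsymbol\Sigma_n$ be the set of matrices of order $n$ that occur in a consistent pair. A consistent pair can be *padded* to any higher order: append a diagonal block from $\boldsymbol\Sigma_{\rm pk}$ to $\tilde A$ and zero rows to $\tilde\Xi$. This only appends zeros to $Z_{\tilde A}$ and $\Phi(\tilde A)$.

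### B. Joint Informativity with a Given Accuracy

**Definition 1.** The *minimax error* at order $n$ is
$$R_n:=\inf_{\hat P\succeq0}\ \sup_{\tilde A\in\boldsymbol\Sigma_n}d_{\rm B}(\Phi(\tilde A),\hat P)\in[0,\infty],$$
where an empty supremum is zero. The pair $(\mathcal D,\boldsymbol\Sigma_{\rm pk})$ is *jointly $\delta$-informative* for (3) at order $n$ if $R_n\le\delta$.

For $\delta=0$, all consistent systems must share one solution, as in [5]. The metric has a direct meaning: an error $\delta$ fixes the $H_2$ norm $\operatorname{tr}(C\Phi(A)C^\top)^{1/2}$ to within $\delta\|C\|$, simultaneously for every output matrix $C$.

**Example 1.** Let $B=b$ be a unit vector and $n\ge3$. Suppose we know that $A+I$ is skew-symmetric and $\|A+I\|\le M$, where $M\ge1/2$. One derivative measurement gives $\|Ab+b\|\le\varepsilon$, so $r=1$.

If $\varepsilon=0$, then $\Phi(A)=bb^\top/2$, although $A$ is not identified. If $\varepsilon=1/2$, then
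$$A_g=-I+\tfrac12(gb^\top-bg^\top)\tag{5}$$
is consistent for every unit vector $g\perp b$. Its Gramian depends on $g$, so exact informativity is lost. Example 2 determines the remaining accuracy.

**Problem 1.** Given $\delta\ge0$, decide whether $(\mathcal D,\boldsymbol\Sigma_{\rm pk})$ is jointly $\delta$-informative.

**Problem 2.** Find an estimate $\hat P$ whose worst-case error is as small as possible.

## III. INFORMATIVITY ANALYSIS

### A. Characterization of Joint Informativity

Define the largest *unexplored energy* by
$$H_n:=\sup_{\tilde A\in\boldsymbol\Sigma_n}\operatorname{tr}(\Pi\Phi(\tilde A)),\qquad H_\infty:=\sup_{n\ge r}H_n.$$
By padding, $H_n$ is nondecreasing. The first lemma shows that unexplored energy forces an error.

**Lemma 1.** Let $\tilde A\in\boldsymbol\Sigma_n$ satisfy $\operatorname{rank}(\Pi\Phi(\tilde A)\Pi)\le l$. If $n\ge r+\kappa l$ for an integer $\kappa\ge2$, then
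$$R_n^2\ge(1-1/\kappa)\operatorname{tr}(\Pi\Phi(\tilde A)).$$

*Proof.* Put $F=\Phi(\tilde A)^{1/2}$ and $h=\|\Pi F\|_{\rm F}^2=\operatorname{tr}(\Pi\Phi(\tilde A))$. Since $\operatorname{rank}(\Pi F)\le l$, there are orthogonal matrices $U_1,\dots,U_\kappa$ with $U_aE=E$ such that the spaces $\operatorname{Im}(U_a\Pi F)$ are mutually orthogonal.

If $(\tilde A,\tilde\Xi)$ is consistent, so is $(U_a\tilde AU_a^\top,U_a\tilde\Xi)$. Its Gramian is $P_a=(U_aF)(U_aF)^\top$. For $a\ne b$,
$$(U_aF)^\top(U_bF)=F^\top EE^\top F\succeq0,$$
and hence $d_{\rm B}(P_a,P_b)^2=\|U_aF-U_bF\|_{\rm F}^2=2h$.

Given $\hat P\succeq0$, choose factors $P_a=F_aF_a^\top$ with $\|F_a-\hat P^{1/2}\|_{\rm F}=d_{\rm B}(P_a,\hat P)$. The mean squared distance from the $F_a$ to a point is smallest at their mean. Therefore
$$\frac1\kappa\sum_ad_{\rm B}(P_a,\hat P)^2\ge\frac1{2\kappa^2}\sum_{a,b}\|F_a-F_b\|_{\rm F}^2\ge(1-1/\kappa)h.\qquad∎$$

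Conversely, any disagreement between consistent systems can be turned into unexplored energy. Fix an orthogonal $\kappa\times\kappa$ matrix $O$ with first row $\kappa^{-1/2}(1,\dots,1)$. Put $U=O\otimes I_n$ and
$$\mathsf M(x_1,\dots,x_\kappa):=\kappa^{-1/2}U[x_1^\top\ \cdots\ x_\kappa^\top]^\top.$$
This map is linear, and its first block is the mean of the $x_a$. Moreover,
$$\|\mathsf M(x_1,\dots,x_\kappa)\|^2=\frac1\kappa\sum_a\|x_a\|^2,\qquad \mathsf M(x,\dots,x)=\begin{bmatrix}x\\0\end{bmatrix}.\tag{6}$$
We apply $\mathsf M$ to matrices column by column. The *merger* of pairs $(A_a,\Xi_a)$ of order $n$ is
$$\tilde A=U\operatorname{diag}(A_1,\dots,A_\kappa)U^\top,\qquad\tilde\Xi=\mathsf M(\Xi_1,\dots,\Xi_\kappa).$$

**Lemma 2.** The merger of consistent pairs is consistent. With $\bar Z=\kappa^{-1}\sum_aZ_{A_a}$, it satisfies
$$\operatorname{tr}(\Pi\Phi(\tilde A))\ge\frac1\kappa\sum_a\|Z_{A_a}-\bar Z\|_2^2.$$

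*Proof.* Assumption 1 gives $\tilde A\in\boldsymbol\Sigma_{\rm pk}$. By (6), the columns of $\tilde\Xi$ have norm at most one. For every entire $f$,
$$f(\tilde A)\tilde\Xi=\mathsf M\big(f(A_1)\Xi_1,\dots,f(A_\kappa)\Xi_\kappa\big).\tag{7}$$
For a full-state measurement, (6) and (7) show that the squared residual is the mean of the original squared residuals. A partial sensor reads only the first block, so its residual is the mean of the original residuals. Thus (4) holds.

By (7), $Z_{\tilde A}=\mathsf M(Z_{A_1},\dots,Z_{A_\kappa})$. Its energy outside the first block is $\kappa^{-1}\sum_a\|Z_{A_a}\|_2^2-\|\bar Z\|_2^2$. This equals the claimed lower bound, and all of it lies in unexplored coordinates. ∎

**Theorem 1.** Suppose that Assumption 1 holds. For all integers $n\ge r$, $\kappa\ge2$, and $n'\ge\kappa n$,
$$R_{n'}^2\ge(1-1/\kappa)H_n,\qquad H_{n'}\ge(1-1/\kappa)R_n^2.\tag{8}$$
Consequently, $R_n^2\le H_\infty$ for every $n$, and
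$$\lim_{n\to\infty}R_n^2=H_\infty.$$
In particular, the following statements are equivalent:

(i) $(\mathcal D,\boldsymbol\Sigma_{\rm pk})$ is jointly $\delta$-informative at every order.

(ii) $\operatorname{tr}(\Pi\Phi(\tilde A))\le\delta^2$ for every consistent $\tilde A$ of every order.

*Proof.* For the first inequality, pad $\tilde A\in\boldsymbol\Sigma_n$ to order $n'$ and apply Lemma 1 with $l=n-r$.

For the second, assume $\boldsymbol\Sigma_n\ne\emptyset$. For a finitely supported probability measure $\nu$ on $\mathbf Z=\{Z_{\tilde A}\mid\tilde A\in\boldsymbol\Sigma_n\}$, let $Z_\nu$ be its mean and $\operatorname{Var}\nu=\int\|Z-Z_\nu\|_2^2d\nu$. Put $v=\sup_\nu\operatorname{Var}\nu$.

The empirical variance of $\kappa$ independent draws from $\nu$ has expectation $(1-1/\kappa)\operatorname{Var}\nu$. Some outcome is at least this large. Lemma 2 and padding therefore give $H_{n'}\ge(1-1/\kappa)v$.

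It remains to show $R_n^2\le v$ when $v<\infty$. Let $0<\theta<1$ and choose $\nu$ with $\operatorname{Var}\nu\ge v-\theta^2$. For $Z\in\mathbf Z$, the measure $(1-\theta)\nu+\theta\delta_Z$ has variance
$$(1-\theta)\operatorname{Var}\nu+\theta(1-\theta)\|Z-Z_\nu\|_2^2\le v.$$
Hence $\|Z-Z_\nu\|_2^2\le(v+\theta)/(1-\theta)$. Apply (2) with $\hat P=\int_0^\infty Z_\nu Z_\nu^\top dt$ and let $\theta\to0$. This proves (8). The remaining claims follow by letting $\kappa\to\infty$. ∎

Condition (ii) is a quantitative counterpart of $\Pi P=P\Pi=0$ in [5]. No separate term is needed for the uncertainty that noise causes inside the explored subspace.

**Example 2.** Take $\varepsilon=1/2$ in Example 1. For (5),
$$Z_{A_g}(t)=e^{-t}\big(b\cos(t/2)+g\sin(t/2)\big),$$
whose unexplored energy is $1/20$.

For any consistent $\tilde A$, the spectral theorem gives $b^\top e^{\tilde At}b=e^{-t}\int\cos(\omega t)\,d\nu(\omega)$, where $\nu$ is a probability measure with $\int\omega^2d\nu\le1/4$. Put $\hat Z(t)=e^{-t}\cos(t/2)b$. Then $\|Z_{\tilde A}-\hat Z\|_2^2=19/20-2\int\psi\,d\nu$, where
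$$\psi(\omega)=\sum_\pm\frac1{4+(\omega\pm\frac12)^2}=\frac{47-8\omega^2}{100}+\frac{(\omega^2-\frac14)^2(8\omega^2+17)}{100\,[(\omega^2+\frac{17}4)^2-\omega^2]}.$$
Thus $\int\psi\,d\nu\ge9/20$. Inequality (2) and Lemma 1 with $l=1$ yield
$$\frac1{20}\Big(1-\frac1{n-1}\Big)\le R_n^2\le\frac1{20}.$$
The estimate $\hat P=\frac9{20}bb^\top$ guarantees the upper bound for every $M$, although the uncertainty in $A$ grows with $M$.

### B. Consequences for Estimation and Control

Merging averages quadratic costs. This allows a minimum and a maximum to be exchanged, through the following standard lemma.

**Lemma 3.** Let $\mathcal G$ be a family of nonnegative continuous convex functions on a Hilbert space. Suppose that $\mathcal G$ is closed under finite arithmetic means, with repetitions allowed, and that some member has bounded sublevel sets. If $v:=\sup_{g\in\mathcal G}\inf g<\infty$, then some point $\phi$ satisfies $g(\phi)\le v$ for all $g\in\mathcal G$.

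*Proof.* See Appendix A. ∎

For the first result, fix the prior, $B$, the $f_{ji}$, and the $\varepsilon_j$, but let the measured values vary. With full-state measurements, write $Y=[y_1\ \cdots\ y_m]$. Call $(\tilde A,\tilde\Xi,Y)$ *admissible* if $(\tilde A,\tilde\Xi)$ is consistent with $Y$. The order is arbitrary, with $B$ padded by zeros.

For the second result, write $B=[x_0\ B_u]$. Let $\mathcal J(u,\tilde A)=\|x\|_2^2+\|u\|_2^2$, where $\dot x=\tilde Ax+B_uu$ and $x(0)=x_0$. Its minimum over $u$ is $x_0^\top X(\tilde A)x_0$, where $X(\tilde A)$ is the stabilizing solution of
$$\tilde A^\top X+X\tilde A-XB_uB_u^\top X+I=0.$$

**Theorem 2.** Suppose that Assumption 1 holds.

(i) Let all measurements be full-state. Suppose that the supremum $v$ of $\operatorname{tr}((I-YY^+)\Phi(\tilde A))$ over admissible triples is finite. There is an $m\times m$ matrix $\Omega\succeq0$, independent of $Y$ and of the order, such that
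$$d_{\rm B}(\Phi(\tilde A),Y\Omega Y^\top)\le\sqrt v$$
for every admissible triple. No estimator has a smaller worst-case error over these triples.

(ii) Fix any dataset (4), and put $\boldsymbol\Sigma_\infty=\bigcup_n\boldsymbol\Sigma_n$. Whenever the right-hand side is finite,
$$\min_{u\in L^2}\ \sup_{\tilde A\in\boldsymbol\Sigma_\infty}\mathcal J(u,\tilde A)=\sup_{\tilde A\in\boldsymbol\Sigma_\infty}x_0^\top X(\tilde A)x_0.$$

*Proof of (i).* The lower bound follows by applying Theorem 1 to each dataset $Y$.

For the upper bound, associate with each admissible triple the function $g(\phi)=\|Z_{\tilde A}-Y\phi\|_2^2$ of $\phi\in L^2([0,\infty);\mathbb R^{m\times q})$. Its infimum is $\operatorname{tr}((I-YY^+)\Phi(\tilde A))$.

Given finitely many triples, pad them to one order, merge them, and use the data $\mathsf M(Y_1,\dots,Y_\kappa)$. By (6) and (7), the result is admissible, and its function $g$ is the mean of the original functions.

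The merged data matrix has kernel $\bigcap_a\operatorname{Ker}Y_a$. Hence an admissible $Y^\circ$ of maximal rank has its kernel contained in that of every admissible $Y$. Restrict the columns of $\phi(t)$ to $(\operatorname{Ker}Y^\circ)^\perp$. This changes no infimum and makes the sublevel sets for $Y^\circ$ bounded. Lemma 3 gives one $\phi$ with $g(\phi)\le v$ for all triples. By (2), $\Omega=\int_0^\infty\phi\phi^\top dt$ has the required property.

*Proof of (ii).* The inequality "$\ge$" is immediate. Padding does not change $\mathcal J$. Under a common input, the state of a merger is $\mathsf M$ applied to the individual states, so its cost is the mean of their costs. Since $\mathcal J(u,\tilde A)\ge\|u\|_2^2$, Lemmas 2 and 3 give an input that attains the right-hand side. ∎

By (i), identifying a model first cannot improve the worst-case error of a fixed direct formula. By (ii), even revealing the true system to the controller cannot lower the worst-case cost. Both statements concern the worst case over all orders.

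### C. Special Case: Prior Knowledge Given by LMIs

We now solve Problems 1 and 2 at finite order, up to an explicit gap.

**Assumption 2.** There are square matrices $L_0=L_0^\top$ and $L_1$ of equal size, and numbers $\sigma>0$ and $0<\rho<1$, such that $\boldsymbol\Sigma_{\rm pk}$ consists of all $\tilde A$ with
$$L_0\otimes I+L_1\otimes\tilde A+L_1^\top\otimes\tilde A^\top\succeq0,\qquad\|I+\tilde A/\sigma\|\le\rho.\tag{9}$$

The first inequality can combine symmetry, norm bounds, dissipation bounds, and sector conditions. The second is automatic if the first implies $\|\tilde A\|\le M$ and $\tilde A+\tilde A^\top\preceq-2\alpha I$ with $0<\alpha<M$: take $\sigma=M^2/\alpha$ and $\rho^2=1-\alpha^2/M^2$. Assumption 1 remains in force.

Write $N=I+\tilde A/\sigma$, and expand $f_{ji}(\lambda)=\sum_{p\ge0}a_{jip}(1+\lambda/\sigma)^p$. Rescale each measurement so that $\|C_j\|\le1$ and $\sum_{i,p}|a_{jip}|\le1$. Trajectory samples already satisfy the latter bound, because
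$$e^{\tilde At}=\sum_{p\ge0}\pi_p(t)N^p,\qquad\pi_p(t):=e^{-\sigma t}\frac{(\sigma t)^p}{p!}.$$
Call measurement $j$ *algebraic* if all $f_{ji}$ are polynomials of degree at most one. Fix an integer $k\ge1$ and put
$$l=s(k+1),\qquad\eta=\rho^{k+1},\qquad c=\frac1{(1-\rho)\sqrt{2\sigma}}.$$
Let $\eta_j=0$ for algebraic measurements and $\eta_j=\eta$ otherwise.

For a pair $(\tilde A,\tilde\Xi)$, define
$$V=[E\ \ \tilde\Xi\ \ N\tilde\Xi\ \cdots\ N^k\tilde\Xi],\qquad G=V^\top V,\qquad S=V^\top NV.\tag{10}$$
Partition $I_{r+l}=[J\ J_0\ \cdots\ J_k]$ in the same way as $V$. Set
$$a_j=\sum_{p=0}^kJ_p[a_{j1p}\ \cdots\ a_{jsp}]^\top,\qquad\zeta(t)=\sum_{p=0}^k\pi_p(t)J_p\begin{bmatrix}I_q\\0\end{bmatrix},\qquad\Theta=\int_0^\infty\zeta\zeta^\top dt.$$
The matrix $\Theta$ is explicit, since $\int_0^\infty\pi_p\pi_{p'}dt=\binom{p+p'}p2^{-p-p'}/(2\sigma)$. In particular, $\|\pi_p\|_2\le(2\sigma)^{-1/2}$.

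Suppose that $\|N\|\le\rho$, that the columns of $\tilde\Xi$ have norm at most one, and that the first $q$ of them equal $B$. Summing the series and their tails gives
$$\|z_j-Va_j\|\le\eta_j,\qquad\|Z_{\tilde A}-V\zeta\|_2\le c\eta,\qquad\|Z_{\tilde A}\|_2,\ \|V\zeta\|_2\le c.\tag{11}$$

Since $E^\top V=J^\top G$, the truncated squared residual $\|C_jVa_j-y_j\|^2$ equals
$$g_j(G):=\begin{cases}a_j^\top Ga_j-2y_j^\top EJ^\top Ga_j+\|y_j\|^2&\text{(full-state)},\\ \|C_jEJ^\top Ga_j-y_j\|^2&\text{(partial)}.\end{cases}$$
Both expressions are convex in $G$. Let $\mathcal F$ be the convex set of pairs $(G,S)$, with $G$ symmetric, that satisfy
$$\begin{gathered}
J^\top GJ=I_r,\qquad(J_0^\top GJ_0)_{ii}\le1\ \ (1\le i\le s),\\
SJ_p=GJ_{p+1}\ \ (0\le p<k),\qquad g_j(G)\le(\varepsilon_j+\eta_j)^2\ \ (1\le j\le m),\\
L_0\otimes G+\sigma L_1\otimes(S-G)+\sigma L_1^\top\otimes(S-G)^\top\succeq0,\qquad
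\begin{bmatrix}\rho G&S\\S^\top&\rho G\end{bmatrix}\succeq0.
\end{gathered}\tag{12}$$
These conditions do not depend on $n$.

**Lemma 4.** Under Assumption 2, the following statements hold.

(i) Every consistent pair, of any order, gives a point of $\mathcal F$ through (10).

(ii) If $n\ge r+l$, every point of $\mathcal F$ arises through (10) from a pair of order $n$ with $\tilde A\in\boldsymbol\Sigma_{\rm pk}$. This pair satisfies (11) and $\operatorname{rank}(\Pi\Phi(\tilde A)\Pi)\le l$.

*Proof.* Both LMIs in (12) have the form
$$\Lambda(G,S):=M_0\otimes G+M_1\otimes S+M_1^\top\otimes S^\top\succeq0,$$
and (9) says that $\Lambda(I,N)\succeq0$ for both. Congruence with $I\otimes V$ gives the LMIs in (i). The other constraints follow from consistency, (10), and (11).

For (ii), note that $G\succeq0$, and write
$$G=\begin{bmatrix}I_r&\Gamma\\\Gamma^\top&G_2\end{bmatrix},\qquad V:=\begin{bmatrix}I_r&\Gamma\\0&(G_2-\Gamma^\top\Gamma)^{1/2}\\0&0\end{bmatrix}\in\mathbb R^{n\times(r+l)}.$$
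Then $V^\top V=G$ and $VJ=E$. The last LMI in (12) implies $\operatorname{Ker}G\subseteq\operatorname{Ker}S\cap\operatorname{Ker}S^\top$. With $s_{11}$ denoting the first entry of $S$, the matrix
$$N:=(V^+)^\top SV^++s_{11}(I-VV^+)$$
therefore satisfies $V^\top NV=S$. It also leaves $\operatorname{Im}V$ invariant.

For each of the two LMIs, $\Lambda(1,s_{11})$ is a principal submatrix of $\Lambda(G,S)$. Hence
$$\Lambda(I,N)=(I\otimes V^+)^\top\Lambda(G,S)(I\otimes V^+)+\Lambda(1,s_{11})\otimes(I-VV^+)\succeq0.$$
Thus $\tilde A:=\sigma(N-I)$ belongs to $\boldsymbol\Sigma_{\rm pk}$.

For $p<k$, the columns of $NVJ_p-VJ_{p+1}$ lie in $\operatorname{Im}V$. By (12), they are also annihilated by $V^\top$, so they vanish. This proves (10) with $\tilde\Xi:=VJ_0$.

By (12), the columns of $\tilde\Xi$ have norm at most one. The first $q$ of them equal $B$, because those measurements have $\varepsilon_j=\eta_j=0$. Thus (11) holds. Finally, the columns of $Z_{\tilde A}(t)$ stay in $\operatorname{Im}V$, and $\operatorname{rank}(\Pi V)\le l$. ∎

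By Lemma 4, $\mathcal F$ is nonempty and bounded. It is also closed, hence compact.

Consider weights $W=wI-EW_0E^\top$ with $w\in\mathbb R$ and $W_0\succeq0$. Define
$$h_W(G):=w\operatorname{tr}(\Theta G)-\operatorname{tr}(W_0J^\top G\Theta GJ),\qquad v(W):=\max_{(G,S)\in\mathcal F}h_W(G).\tag{13}$$
Under (10), $h_W(G)=\operatorname{tr}(WV\Theta V^\top)$. The function $h_W$ is a concave quadratic, so Schur complements turn (13) into an SDP. Let $(G^*,S^*)$ be a maximizer for $W=\Pi$, and put
$$\hat R:=v(\Pi)^{1/2},\qquad\hat P:=EJ^\top G^*\Theta G^*JE^\top.$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(i) For every $n\ge r$ and every $\tilde A\in\boldsymbol\Sigma_n$,
$$d_{\rm B}(\Phi(\tilde A),\hat P)\le\hat R+c\eta.$$

Suppose in addition that, for some $\mu>0$, the true system has residual at most $\varepsilon_j-\mu$ in every non-algebraic measurement, and that $\gamma:=4\eta/\mu\le1$. If all measurements are algebraic, put $\gamma=0$.

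(ii) If $n\ge r+\kappa l$ for an integer $\kappa\ge2$, then
$$\sqrt{1-1/\kappa}\,\big(\sqrt{1-\gamma}\,\hat R-c\eta\big)\le R_n\le\hat R+c\eta.$$

(iii) If $n\ge r+l$, then every weight $W$ of the above form satisfies
$$\Big|\sup_{\tilde A\in\boldsymbol\Sigma_n}\operatorname{tr}(W\Phi(\tilde A))-v(W)\Big|\le2c^2\|W\|(\eta+\gamma).$$

*Proof of (i).* Put $D(G)=\|J^\top(G-G^*)\zeta\|_2^2$. The function $\bar h:=h_\Pi+D$ is affine in $G$, because the quadratic terms cancel. For $(G,S)\in\mathcal F$ and $0<\theta\le1$, optimality gives
$$\hat R^2\ge h_\Pi\big(G^*+\theta(G-G^*)\big)=(1-\theta)\hat R^2+\theta\bar h(G)-\theta^2D(G).$$
Subtracting $\hat R^2$, dividing by $\theta$, and letting $\theta\to0$ yields $\bar h(G)\le\hat R^2$.

For the point given by a consistent pair, $\bar h(G)=\|V\zeta-EJ^\top G^*\zeta\|_2^2$. The claim now follows from (11) and (2).

*Proof of (ii).* We first turn any $(G,S)\in\mathcal F$ into a consistent system. Let $(G^\circ,S^\circ)$ come from the true system, and put
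$$(G',S')=(1-\gamma)(G,S)+\gamma(G^\circ,S^\circ)\in\mathcal F.$$
For a non-algebraic measurement, we have $4\eta\le\mu\le\varepsilon_j$. Convexity and (11) give
$$\begin{aligned}g_j(G')&\le(1-\gamma)(\varepsilon_j+\eta)^2+\gamma(\varepsilon_j+\eta-\mu)^2\\&\le(\varepsilon_j+\eta)^2-\gamma\mu\varepsilon_j=(\varepsilon_j-\eta)^2.\end{aligned}$$
For an algebraic measurement, $g_j(G')\le\varepsilon_j^2$. If $n\ge r+l$, Lemma 4(ii) realizes $(G',S')$ by a pair $(A',\Xi')$ of order $n$. By (11), this pair is consistent.

Apply this construction to $(G^*,S^*)$. Concavity and $h_\Pi(G^\circ)\ge0$ give $h_\Pi(G')\ge(1-\gamma)\hat R^2$. Hence (11) gives
$$\operatorname{tr}(\Pi\Phi(A'))^{1/2}\ge\sqrt{1-\gamma}\,\hat R-c\eta.$$
Since $\operatorname{rank}(\Pi\Phi(A')\Pi)\le l$, Lemma 1 proves the lower bound. The upper bound is (i).

*Proof of (iii).* For a pair satisfying (11),
$$|\operatorname{tr}(W\Phi(\tilde A))-h_W(G)|\le2c^2\|W\|\eta.$$
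With Lemma 4(i), this bounds the supremum by $v(W)+2c^2\|W\|\eta$.

By Lemma 4(ii) and (11), $|h_W|\le c^2\|W\|$ on $\mathcal F$. Apply the construction above to a maximizer of $h_W$. Concavity gives $h_W(G')\ge v(W)-2\gamma c^2\|W\|$. The displayed estimate for $A'\in\boldsymbol\Sigma_n$ then proves the lower bound. ∎

For fixed data and prior, choose the smallest $k$ with $\eta\le1/n$, and take $\kappa=\lfloor(n-r)/l\rfloor$. The matrix variables in (12) then have order $O(\log n)$, and the two sides of (ii) differ by $O(\log n/n)$. Thus $\hat R$ solves Problem 1 and $\hat P$ solves Problem 2 within this gap. Neither the SDP nor the guarantee (i) requires knowledge of $\mu$.

In (iii), the error decays exponentially in $k$. The choices $W=\pm I$ give the smallest and largest consistent values of the trace of the Gramian. If the rows of $C$ are explored, $W=-C^\top C$ gives the smallest consistent squared $H_2$ norm.

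Some condition on the order is needed for such a solution.

**Proposition 1.** There is a constant $c_0>1$ for which approximating $R_n$ within the factor $c_0$ is NP-hard. This holds with $n=r$, rational algebraic measurements, and the prior $\|A+I\|\le1/2$.

*Proof.* See Appendix B. ∎

## IV. CONCLUSIONS AND FUTURE WORK

For orthogonally invariant priors closed under direct sums, we determined how accurately noisy and partial data fix a Gramian in the limit of large order. The squared minimax error in the Bures distance is the largest consistent unexplored energy. For the LMI priors of Assumption 2, with a strict noise margin, one SDP gives this error and an estimate with an explicit gap at finite order.

Our results do not cover priors tied to all coordinates, such as a complete sparsity pattern or a general nominal model. The finite-order result needs the number of driving vectors, and hence the rank of $B$, to be small compared with $n$. Exact minimax errors in the spectral norm and exact upper bounds on output $H_2$ norms also remain open.

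## APPENDIX

### A. Proof of Lemma 3

Fix $g_1,\dots,g_p\in\mathcal G$ and $\theta>0$. Suppose that no $\phi$ satisfies $\max_ag_a(\phi)<v+\theta$. Then the convex set
$$\{x\in\mathbb R^p\mid\exists\phi\ \ \forall a\ \ x_a\ge g_a(\phi)\}$$
is disjoint from $(-\infty,v+\theta)^p$. Separating the two sets gives a probability vector $w$ with $\sum_aw_ag_a\ge v+\theta$ everywhere.

Choose $\tau>0$ with $(1-\tau)(v+\theta)>v$, and a rational probability vector $w'\ge(1-\tau)w$. Then $\sum_aw'_ag_a$ belongs to $\mathcal G$ and has infimum greater than $v$, a contradiction.

Hence the weakly closed sets $\{\phi\mid g(\phi)\le v+\theta\}$, for $g\in\mathcal G$ and $\theta>0$, have the finite intersection property. One of them is bounded and therefore weakly compact. Their intersection is nonempty. ∎

### B. Proof of Proposition 1

Take a graph with $p$ vertices, $p'$ edges, no isolated vertex, and maximum cut size $\chi$. Then $\chi\ge p'/2\ge p/4$. Put $n=2+p+p'$, $\theta=1/(8n)$, and $N=A+I$. Let $e_1,\dots,e_n$ be the standard basis and $B=e_1$.

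Exact full-state measurements impose $\Xi=I_n$ and $Ne_i=0$ for $i\ge2$. Scalar partial measurements impose
$$Ne_1=\tfrac14e_2+g,\qquad g=(0,0,x,x'),\qquad|x_u|\le\theta,\qquad x'_{uv}=x_u-x_v,$$
where $x$ is indexed by the vertices and $x'$ by the arbitrarily oriented edges. All these measurements are algebraic, and $r=n$.

Every such $g$ satisfies $\|g\|^2\le\theta^2(p+4p')\le1/16$, so the prior excludes none of them. Since $N^2=0$,
$$Z_A(t)=e^{-t}\big(e_1+t(\tfrac14e_2+g)\big).$$
Let $K$ be the Gram matrix of the functions $e^{-t}$ and $te^{-t}$, so that $K_{22}=1/4$. The Gramian has the factor $F_g=[e_1\ \ \frac14e_2+g]K^{1/2}$. For any two allowed vectors $g,\tilde g$,
$$F_g^\top F_{\tilde g}=K^{1/2}\operatorname{diag}\big(1,\tfrac1{16}+g^\top\tilde g\big)K^{1/2}\succeq0.$$
The Bures distance between their Gramians is therefore $\|g-\tilde g\|/2$.

The allowed vectors form a set that contains $0$ and is symmetric about it. Using $g=0$ as the center, and the triangle inequality for $\pm g$, gives $R_n=\frac12\max\|g\|$. This maximum is attained at a vertex of the cube, so
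$$R_n^2=\tfrac14\theta^2(p+4\chi).$$
Since $p\le4\chi$, an approximation of $R_n$ within a factor $1+\tau$, where $\tau\le1$, yields $\chi$ with relative error at most $6\tau$. Approximating the maximum cut size within any factor smaller than $17/16$ is NP-hard [17]. A sufficiently small constant $\tau$ proves the claim. ∎
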